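\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{On a \L{}ojasiewicz inequality for subanalytic control systems and its use for nonlinear detectability under unknown inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a \L{}ojasiewicz inequality along the trajectories of control systems with Lipschitz subanalytic (e.g., analytic) data on compact sets. If an integral inequality holds on the analytic relaxed arcs with zero output, then on bounded time intervals it holds for all measurable inputs, up to a power of the $L^1$ norm of the output. No rank condition or normal form is needed. As a consequence, time-discounted incremental integral input/output-to-state stability (i-iIOSS) holds with power-law gains as soon as a Lipschitz subanalytic measure of the state difference decays exponentially along indistinguishable arcs. We then determine how many sensors remove the disturbance from this estimate. Consider an analytic system with $m$ unknown and $q$ known inputs on compact subanalytic sets with non-empty interior. Almost every polynomial perturbation of a fixed, sufficiently high degree admits H\"older stable state reconstruction under arbitrary measurable disturbances if and only if there are more than $2m+q$ outputs.
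\end{abstract}

\begin{IEEEkeywords}
Detectability, incremental system properties, unknown inputs, state estimation, subanalytic geometry.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{ncremental} input/output-to-state stability was introduced in \cite{SW} as a notion of nonlinear detectability and underlies the present theory of optimization-based state estimation, cf.~\cite{ART,KM}. For continuous-time systems, Schiller and M\"uller \cite{SM} proposed its time-discounted integral variant, i-iIOSS. They characterized it by a continuous Lyapunov function and showed that it is necessary for a robustly stable observer to exist. Their theorem does not say which systems have the property or how large the gains are. Both questions matter in moving horizon estimation, where the cost is built from the gains and a finite horizon is obtained from exponential decay \cite{SMb}.

For linear systems, it suffices to examine the motions that the output cannot see, also when the inputs are unknown \cite{Hautus}. Nonlinear versions of this principle are either qualitative \cite{LJ}, or use rank conditions, normal forms, or derivatives of the signals \cite{Isidori,LMS,BPA,Martinelli}. As to the number of sensors, Gauthier and Kupka \cite{GK96,GK01} proved that observability is generic if there are more outputs than known inputs, cf.\ also \cite{BJ}. Busvelle and Gauthier \cite{BG} found that three outputs generically identify one unknown function. These are results on exact data or sufficiently regular inputs. In contrast, i-iIOSS asks for an estimate that is uniform over all measurable inputs, including those that oscillate arbitrarily fast and drive the state along singularities.

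Our main result supplies such estimates for systems with Lipschitz subanalytic data on compact sets (Section~\ref{sec:loj}). An integral inequality that is valid on the analytic relaxed arcs with zero output is valid on all trajectories of length at most one, up to a power of the integrated output. The hypothesis is equivalent to the success of a finite recursion, which is decidable for semialgebraic data with rational coefficients. For this class of systems, we obtain a nonlinear counterpart of the linear test (Section~\ref{sec:detect}). A Lipschitz subanalytic function of two states that decays exponentially along indistinguishable arcs decays at the same rate along all pairs of solutions, up to a H\"older term. If it vanishes exactly when the states agree, this yields i-iIOSS and an observer with power-law gains. If no two distinct states are indistinguishable on an arc, the state depends H\"older continuously on any short window of data. If, in addition, the output depends only on the state, any fraction below one half of the window may be corrupted.

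Our second result concerns i-iIOSS with \emph{zero} disturbance gain (Section~\ref{sec:sensors}). For analytic systems with $m$ unknown inputs, $q$ known inputs, and $p$ outputs, this property is typical, with H\"older gains on compact subanalytic sets, if $p>2m+q$. It fails on an open set of systems if $p\le 2m+q$ and these sets have interior points. The counts of \cite{GK96} and \cite{BG} correspond to $m=0$ and $(m,q)=(1,0)$.

Several ingredients come from earlier work. Passing from measurable to smooth inputs by stratification, and counting jets, are ideas of \cite{GK96,GK01}. Our recursion is a singular, relaxed form of the zero dynamics algorithm \cite{Isidori} and of the geometric reduction of differential-algebraic equations \cite{RR}. Tangency to strata and nested neighborhoods of strata have been used for subgradient methods \cite{DDKL,LS}, and polynomial perturbations are used as in \cite{SYC}. To our knowledge, the inequality for approximate solutions and the threshold for measurable unknown inputs are new.

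\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure of a set of times, $\co$ for the convex hull, and $w_+=\max\{w,0\}$. We set $\dist(z,\emptyset)=\infty$ and $\dim\emptyset=-1$. The comparison classes $\mathcal K$ and $\mathcal K_\infty$ are as in \cite{SM}. In proofs, $C$ denotes a constant that does not depend on the trajectory and may change from line to line.

\section{Setup and Preliminaries}\label{sec:setup}

The systems under study are
\begin{equation}\label{eq:sys}
\dot x=f(x,u,d),\qquad y=h(x,u,d),
\end{equation}
where $x\in\X\subset\R^n$ is the state, $y\in\R^p$ the output, $u\in\U\subset\R^m$ an unknown input, and $d\in\D\subset\R^q$ a known input.

\begin{assumption}\label{ass}
The sets $\X,\U,\D$ are non-empty, compact, and subanalytic. The maps $f,h$ are Lipschitz and subanalytic on $\X\times\U\times\D$.
\end{assumption}

Throughout, \emph{subanalytic} means globally subanalytic \cite{vdDM}. Assumption~\ref{ass} covers maps that are analytic near the constraint set, as well as saturations, piecewise polynomials, and ReLU networks.

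Inputs are arbitrary measurable functions with values in $\U$ and $\D$, and solutions are considered as long as they stay in $\X$. We call $\X$ \emph{forward invariant} if every initial state and input yield a solution in $\X$ for all $t\ge0$. This is only needed for converse statements. A \emph{pair of solutions} consists of solutions $x_1,x_2$ with initial states $\chi_1,\chi_2$, inputs $u_1,u_2$, and a common $d$. The subscript $\Delta$ denotes differences, e.g., $x_\Delta=x_1-x_2$. For $\nu\in\{0,1\}$, let
\begin{equation}\label{eq:e}
e_\nu:=\nu|u_1-u_2|+|h(x_1,u_1,d)-h(x_2,u_2,d)|.
\end{equation}

\begin{definition}[i-iIOSS \cite{SM}]\label{def:ioss}
System \eqref{eq:sys} is i-iIOSS if there are $\alpha,\alpha_x,\alpha_u,\alpha_y\in\mathcal K_\infty$ and $\lambda\in(0,1)$ such that all pairs of solutions satisfy
\begin{multline*}
\alpha(|x_\Delta(t)|)\le\alpha_x(|\chi_\Delta|)\lambda^t\\
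+\int_0^t\lambda^{t-\tau}\big(\alpha_u(|u_\Delta|)+\alpha_y(|y_\Delta|)\big)d\tau .
\end{multline*}
\end{definition}

Below, $\nu=1$ leads to this property, and $\nu=0$ to the stronger one with $\alpha_u=0$.

\begin{definition}[Hidden arc]\label{def:arc}
A \emph{$\nu$-hidden arc} consists of analytic functions $x_1,x_2$ (with values in $\X$), $(u_{1i},u_{2i},d_i)$ (in $\U\times\U\times\D$), and $\sigma_i>0$, $i=1,\dots,k$, on an open interval, such that $\sum_i\sigma_i=1$,
\[
\dot x_l=\sum_{i=1}^k\sigma_i f(x_l,u_{li},d_i),\quad l=1,2,
\]
and $e_\nu$ vanishes at $(x_1,x_2,u_{1i},u_{2i},d_i)$ for every $i$. The arc \emph{lies on the diagonal} if $x_1\equiv x_2$.
\end{definition}

\begin{remark}\label{rem:relax}
The weights $\sigma_i$ describe fast switching and cannot be omitted. For $\dot\xi=d\eta$, $\dot\eta=0$, $y=\xi$, and $\D=\{-1,1\}$, every input determines the state on every interval, but fast switching hides $\eta$ to any accuracy. In general, if $\X$ is forward invariant, then a compact piece of a $\nu$-hidden arc is a uniform limit of pairs of solutions with $e_\nu\to0$ uniformly. To see this, divide time into short periods and apply the $i$th input during the fraction $\sigma_i$ of each. The states converge by the chattering lemma \cite{Warga}, and then $e_\nu\to0$ because $h$ is Lipschitz.
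\end{remark}

We use the following standard facts \cite{vdDM,BM}. For a subanalytic set $S\ne\emptyset$, let $\reg S$ be the set of points near which $S$ is a $C^1$ submanifold of dimension $\dim S$.
\begin{itemize}
\item[(F1)] Sets and maps defined from subanalytic ones by first-order formulas are subanalytic. A subanalytic family of non-empty sets has a subanalytic selection.
\item[(F2)] The set $\reg S$ is subanalytic and open in $S$. Moreover, $\dim(S\setminus\reg S)<\dim S=\dim\overline S$.
\item[(F3)] A subanalytic map on $S$ is analytic on some analytic submanifold of dimension $\dim S$ contained in $S$.
\item[(F4)] (\L{}ojasiewicz inequality, \cite[Th.~6.4]{BM}.) Let $\phi,\psi\ge0$ be continuous subanalytic functions on a compact subanalytic set. If $\phi=0$ implies $\psi=0$, then $\psi\le C\phi^{\vartheta}$ for some $C>0$ and $\vartheta\in(0,1]$.
\end{itemize}

\section{\L{}ojasiewicz inequality along trajectories}\label{sec:loj}

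In this section, we consider a general system $\dot z=F(z,\omega)$ with $z\in\Z\subset\R^a$ and $\omega\in\Omega$, together with a cost $\ell(z,\omega)\in\R$ and a residual $g(z,\omega)\ge0$. Let
\[
\Gamma(z):=\co\{(F,\ell,g)(z,\omega):\omega\in\Omega\}\subset\R^{a+2}.
\]
A \emph{relaxed trajectory} $(z,w,e)$ consists of an absolutely continuous $z$ with values in $\Z$ and measurable $w,e$ such that $(\dot z,w,e)\in\Gamma(z)$ almost everywhere. Every ordinary trajectory gives one, with $w=\ell(z,\omega)$ and $e=g(z,\omega)$. A \emph{zeroing arc} consists of analytic functions $z$ (in $\Z$), $\omega_i$ (in $\Omega$), and $\sigma_i>0$, $i=1,\dots,k$, on an open interval, with
\[
\textstyle\sum_i\sigma_i=1,\quad \dot z=\sum_i\sigma_iF(z,\omega_i),\quad g(z,\omega_i)=0\ \text{for all } i.
\]

Starting from $S_0:=\Z$, define recursively
\begin{equation}\label{eq:rec}
\begin{aligned}
B_j:=\{&z\in\reg S_j:\ (v,w,0)\in\Gamma(z)\\
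&\text{for some } v\in T_zS_j,\ w>0\},\\
S_{j+1}:={}&(S_j\setminus\reg S_j)\cup\overline{B_j}.
\end{aligned}
\end{equation}
We stop with \emph{failure} if $\dim B_j=\dim S_j$, and with \emph{success} if $S_{j+1}=\emptyset$. For the data below, $\Gamma$ has a subanalytic graph by Carath\'eodory's theorem and (F1). Hence each $S_j$ is compact and subanalytic. By (F2), the dimension drops in every step that does not fail, so the recursion stops after at most $a+1$ steps.

\begin{theorem}\label{thm:loj}
Let $\Z,\Omega$ be non-empty compact subanalytic sets, and let $F,\ell,g$ be Lipschitz and subanalytic on $\Z\times\Omega$ with $g\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] Every zeroing arc satisfies $\sum_i\sigma_i\ell(z,\omega_i)\le0$.
\item[(ii)] The recursion \eqref{eq:rec} succeeds.
\item[(iii)] There are $c>0$ and $\theta\in(0,1]$ such that every relaxed trajectory on a compact interval $I$ with $|I|\le1$ satisfies
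\begin{equation}\label{eq:loj}
\int_I w\,d\tau\le c\Big(\int_I e\,d\tau\Big)^{\theta}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\textit{Part I ((i) implies (ii)):}
Suppose that $\dim B_j=\dim S_j$. By Carath\'eodory's theorem and (F1), there are subanalytic maps $\sigma_i\ge0$ and $\omega_i\in\Omega$ on $B_j$, $i\le a+3$, such that $\sum_i\sigma_i=1$ and
\begin{gather*}
\textstyle X(z):=\sum_i\sigma_iF(z,\omega_i)\in T_zS_j,\\
\textstyle\sum_i\sigma_i\ell(z,\omega_i)>0,\qquad\sum_i\sigma_ig(z,\omega_i)=0.
\end{gather*}
Restrict to a subset of full dimension on which each $\sigma_i$ is either positive or zero, and discard the indices of the second kind. By (F3), the maps $\sigma_i,\omega_i,X$ are analytic on an analytic manifold $N\subset B_j$ of dimension $\dim S_j$. Since $N\subset\reg S_j$, we have $T_zN=T_zS_j$. Thus $X$ is an analytic vector field on $N$, and any of its integral curves gives a zeroing arc that violates (i).

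\textit{Part II ((ii) implies (iii)):}
Let $S_r\neq\emptyset=S_{r+1}$. The following claim treats short pieces of a trajectory whose end points are close to $S_j$. It does not require the piece to stay that close in between. Its proof is given in Appendix~\ref{app:chord}.

\begin{claim}\label{cl:chord}
There are $C>0$ and $\vartheta\in(0,1]$ with the following property. Let $0\le j\le r$, $\epsilon>0$, and $\epsilon':=\epsilon^{\vartheta/8}\le1/2$. If a relaxed trajectory on $[t,t']$ satisfies
\begin{gather*}
t'-t\le\epsilon^{1/2},\qquad \textstyle\int_t^{t'}e\,d\tau\le\epsilon,\qquad \dist(z(t),S_{j+1})\ge\epsilon',\\
\dist(z(t),S_j)\le\epsilon,\qquad\dist(z(t'),S_j)\le\epsilon,
\end{gather*}
then $\int_t^{t'}w\,d\tau\le C\epsilon^{3/4}+C\epsilon'(t'-t)$.
\end{claim}

Set $\theta:=(\vartheta/8)^{r+1}$ and $\delta_0:=2^{-1/\theta}$. Since $\ell$ is bounded, \eqref{eq:loj} holds with a suitable $c$ whenever $\int_Ie\,d\tau>\delta_0$. Otherwise, take any $\delta\in(0,\delta_0]$ with $\int_Ie\,d\tau\le\delta$, and define
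\[
\epsilon_0:=\delta,\qquad \epsilon_{j+1}:=\epsilon_j^{\vartheta/8}.
\]
Then $\epsilon_0<\dots<\epsilon_{r+1}=\delta^\theta\le1/2$. The sets
\[
A_j:=\{t\in I:\dist(z(t),S_j)\le\epsilon_j\}
\]
are closed, and $A_0=I$.

We decompose $I$ in stages $j=r,r-1,\dots,0$. Stage $j$ receives finitely many closed intervals with disjoint interiors on which
\begin{equation}\label{eq:far}
\dist(z(\cdot),S_{j+1})\ge\epsilon_{j+1}.
\end{equation}
Stage $r$ receives $I$ itself. Cut the received intervals into as few closed pieces of length at most $\epsilon_j^{1/2}$ as possible, and let $n_j$ be the number of pieces. From each piece that meets $A_j$, remove the interval between its first and its last point in $A_j$. At most two non-degenerate intervals remain of each piece. They do not meet $A_j$, so by continuity their closures satisfy \eqref{eq:far} with $j-1$ in place of $j$. These closures are passed to stage $j-1$. Nothing remains after stage $0$, because $A_0=I$.

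As $|I|\le1$, we have
\[
n_r\le1+\epsilon_r^{-1/2},\qquad n_j\le2n_{j+1}+\epsilon_j^{-1/2},
\]
and hence $n_j\le3^{r+1}\epsilon_j^{-1/2}$. The removed intervals cover $I$ and have disjoint interiors. Claim~\ref{cl:chord} applies with $\epsilon=\epsilon_j$ to each interval removed in stage $j$. Summing, and using $\epsilon_j^{1/4}\le\epsilon_{j+1}$, we get
\[
\int_Iw\,d\tau\le C\sum_{j=0}^r\big(n_j\epsilon_j^{3/4}+\epsilon_{j+1}\big)\le C\epsilon_{r+1}=C\delta^\theta .
\]
Letting $\delta$ decrease to $\int_Ie\,d\tau$ proves \eqref{eq:loj}.

\textit{Part III ((iii) implies (i)):}
A zeroing arc gives a relaxed trajectory with $e=0$ and continuous $w=\sum_i\sigma_i\ell(z,\omega_i)$. Applying \eqref{eq:loj} on all short subintervals shows that $w\le0$.
\end{IEEEproof}

\begin{remark}\label{rem:decide}
For $F=0$ and a singleton $\Omega$, Theorem~\ref{thm:loj} reduces to (F4) for Lipschitz functions. Smoothness cannot replace subanalyticity: take $\Z=[0,1]$, $F=0$, $\ell=z$, and $g=e^{-1/z^2}$. If the data are semialgebraic with rational coefficients, each step of \eqref{eq:rec} is given by a first-order formula over the reals. Then (i)--(iii) are decidable by quantifier elimination \cite{BPR}. We make no claim about the efficiency of this procedure or the optimality of $\theta$.
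\end{remark}

\section{Nonlinear detectability}\label{sec:detect}

We now apply Theorem~\ref{thm:loj} to pairs of solutions of \eqref{eq:sys}. The next theorem shows that decay needs to be checked only along hidden arcs, and that neither the function nor the rate has to be changed afterwards.

\begin{theorem}\label{thm:test}
Let Assumption~\ref{ass} hold, $\nu\in\{0,1\}$, and $\lambda\in(0,1)$. Let $U:\X\times\X\to\R_{\ge0}$ be Lipschitz and subanalytic. Suppose that $\lambda^{-t}U(x_1(t),x_2(t))$ is non-increasing along every $\nu$-hidden arc. Then there are $c>0$ and $\theta\in(0,1]$ such that all pairs of solutions satisfy, for all $t\ge0$ in their domain,
\begin{multline}\label{eq:test}
U(x_1(t),x_2(t))\le U(\chi_1,\chi_2)\lambda^t\\
+c\Big(\int_0^t\lambda^{t-\tau}e_\nu(\tau)\,d\tau\Big)^\theta .
\end{multline}
If $\X$ is forward invariant, the condition on hidden arcs is also necessary for \eqref{eq:test}.
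\end{theorem}

\begin{IEEEproof}
\textit{Part I (Sufficiency):}
Let $\mu:=-\ln\lambda$. Along any pair of solutions, $W(t):=U(x_1(t),x_2(t))$ is Lipschitz, with a constant $L$ that is independent of the pair. We use Theorem~\ref{thm:loj} with $\Z$ the graph of $U$, the state $z=(x_1,x_2,W)$, the input $\omega=(u_1,u_2,d,\varpi)$ with $|\varpi|\le L$, and
\begin{gather*}
F=(f(x_1,u_1,d),f(x_2,u_2,d),\varpi),\\
\ell=\varpi+\mu W,\qquad g=e_\nu .
\end{gather*}
Every zeroing arc projects to a $\nu$-hidden arc, and its averaged cost is $\dot W+\mu W\le0$. Thus (i) holds. Every pair of solutions gives a trajectory with $\varpi=\dot W$.

Let $0\le t-t'\le1$ and $\delta:=\int_{t'}^te_\nu\,d\tau$. By \eqref{eq:loj},
\[
G(s):=\int_s^t(\dot W+\mu W)\,d\tau\le C\delta^\theta\quad\text{for all } s\in[t',t].
\]
Integration by parts yields
\begin{align*}
W(t)-\lambda^{t-t'}W(t')&=\lambda^{t-t'}G(t')+\mu\int_{t'}^t\lambda^{t-s}G(s)\,ds\\
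&\le C\delta^\theta ,
\end{align*}
since the weights on the right add up to one. Apply this on the intervals $I_j=[t-j-1,t-j]\cap[0,t]$, $j\ge0$, and let $\delta_j:=\int_{I_j}e_\nu\,d\tau$. By H\"older's inequality,
\begin{align*}
W(t)-\lambda^tW(0)&\le C\sum_j\lambda^j\delta_j^\theta\\
&\le C(1-\lambda)^{\theta-1}\Big(\sum_j\lambda^j\delta_j\Big)^\theta .
\end{align*}
Since $\lambda^j\le\lambda^{t-\tau-1}$ for $\tau\in I_j$, this gives \eqref{eq:test}.

\textit{Part II (Necessity):}
Approximate a compact piece of a hidden arc as in Remark~\ref{rem:relax} and pass to the limit in \eqref{eq:test}.
\end{IEEEproof}

\begin{corollary}\label{cor:obs}
Let the hypotheses of Theorem~\ref{thm:test} hold, and let $U$ vanish exactly where $x_1=x_2$. Then there are $c>0$ and $\kappa,\kappa'\ge1$ such that
\begin{equation}\label{eq:power}
|x_\Delta(t)|^\kappa\le c\Big(|\chi_\Delta|^{\kappa'}\lambda^t+\int_0^t\lambda^{t-\tau}e_\nu\,d\tau\Big).
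\end{equation}
In particular, \eqref{eq:sys} is i-iIOSS, with $\alpha_u=0$ if $\nu=0$. One can take $\kappa=\kappa'$ if $U$ lies between two positive multiples of $|x_\Delta|^b$, $b\ge1$. Moreover, there is a causal observer that uses $d$ and any data $(\bar\chi,\bar u,\bar y)$ and satisfies
\[
|x(t)-\hat x(t)|^\kappa\le2^{\kappa'}cJ_t(x,u)
\]
for every solution $(x,u)$ with output $y$, where
\begin{multline*}
J_t(x,u):=|x(0)-\bar\chi|^{\kappa'}\lambda^t\\
+\int_0^t\lambda^{t-\tau}\big(\nu|u-\bar u|+|y-\bar y|\big)d\tau .
\end{multline*}
\end{corollary}

\begin{IEEEproof}
By (F4) and the Lipschitz property, $C^{-1}|x_\Delta|^{b}\le U\le C|x_\Delta|^{b'}$ for some $b,b'\ge1$. Raising \eqref{eq:test} to the power $1/\theta$ gives \eqref{eq:power} with $\kappa=b/\theta$ and $\kappa'=b'/\theta$.

The observer is the usual full information estimator, cf.~\cite{KM,SMb}. Take a sequence of solutions on $[0,t]$ that minimizes $J_t$, and let $\hat x(t)$ be an accumulation point of their end points. Apply \eqref{eq:power} to $(x,u)$ and the members of this sequence. The triangle inequality gives
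\[
|x(t)-\hat x(t)|^\kappa\le2^{\kappa'-1}c\,(J_t(x,u)+\inf J_t),
\]
and $\inf J_t\le J_t(x,u)$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:test} asks much less of $U$ than the Lyapunov characterization in \cite{SM}. Consider $x=(\xi,\eta,\zeta)$ with
\[
\dot\xi=\eta^3,\quad\dot\eta=u,\quad\dot\zeta=-\zeta+d\xi\eta,\quad y=\xi,
\]
all variables being in $[-1,1]$. On a $0$-hidden arc, $\xi_\Delta=\eta_\Delta=0$ and $\dot\zeta_\Delta=-\zeta_\Delta$. Hence \eqref{eq:test} holds with $U=|x_\Delta|$, $\lambda=e^{-1}$, and $\nu=0$. Yet $U$ is not an i-iIOSS Lyapunov function, since $\dot U=0$ where $d=u_\Delta=\xi_\Delta=\zeta_\Delta=0$ and $\eta_\Delta\neq0$. The H\"older form cannot be avoided: starting at the origin with $u_1=1$ and $u_2=0$ gives $\eta_\Delta=t$ and $y_\Delta=t^4/4$, which forces $\theta\le1/5$. We do not claim that every i-iIOSS system has a \emph{subanalytic} function $U$ that passes the test.
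\end{remark}

If all hidden arcs lie on the diagonal, then $U=|x_\Delta|$ passes the test for every $\lambda$. In this case, a short window of data is enough.

\begin{theorem}\label{thm:window}
Let Assumption~\ref{ass} hold, and suppose that all $\nu$-hidden arcs lie on the diagonal. Then there are $c,\theta>0$ such that all pairs of solutions on a compact interval $I$ with $0<|I|\le1$ satisfy
\begin{equation}\label{eq:window}
\max_I|x_\Delta|\le\frac{c}{|I|^{1/2}}\Big(\int_Ie_\nu\,d\tau\Big)^\theta .
\end{equation}
If $\nu=1$ and $h$ depends only on $x$, then also
\begin{equation}\label{eq:remez}
|E|\max_I|x_\Delta|\le c\Big(\int_I|u_\Delta|\,d\tau+\int_E|y_\Delta|\,d\tau\Big)^\theta
\end{equation}
for every measurable $E\subset I$.

Conversely, let $\X$ be forward invariant and let some $\nu$-hidden arc leave the diagonal. Then, for all small $T>0$, no $\gamma\in\mathcal K$ satisfies $|x_\Delta(T)|\le\gamma(\int_0^Te_\nu\,d\tau)$ for all pairs of solutions.
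\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:loj} with $z=(x_1,x_2)$, $\ell=|x_\Delta|$, and $g=e_\nu$ gives $\int_I|x_\Delta|\,d\tau\le C(\int_Ie_\nu\,d\tau)^\theta$. Let $\rho=\max_I|x_\Delta|$, and let $M\geq 1$ be a uniform bound on $|\dot x_\Delta|$. Since $\rho$ and $|I|$ are bounded,
\[
\int_I|x_\Delta|\,d\tau\ge\frac\rho2\min\Big\{|I|,\frac{\rho}{2M}\Big\}\ge\frac{\rho^2|I|}{C}.
\]
This proves \eqref{eq:window} with exponent $\theta/2$.

For \eqref{eq:remez}, add an input $\iota\in\{0,1\}$ and take
\[
\ell=\iota|x_\Delta|,\qquad g=|u_\Delta|+\iota|h(x_1)-h(x_2)|.
\]
On a zeroing arc, each $\iota_i$ is constant. If some $\iota_i$ equals one, the arc is $1$-hidden, so $x_\Delta=0$. In either case, $\ell$ vanishes on the arc. Choosing $\iota$ as the indicator function of $E$ in \eqref{eq:loj} bounds $\int_E|x_\Delta|\,d\tau$ by the right-hand side of \eqref{eq:remez}. By Gr\"onwall's inequality in both time directions,
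\[
\rho\le C|x_\Delta(\tau)|+C\int_I|u_\Delta|\,ds\quad\text{for every }\tau\in I.
\]
Integrating over $E$ gives \eqref{eq:remez}. As all integrals are bounded, the smaller of the two exponents serves in both inequalities.

The converse follows from Remark~\ref{rem:relax}, applied to a piece of the arc on which $x_1\ne x_2$.
\end{IEEEproof}

Thus, on a forward invariant set, reconstruction from short windows either has no uniform modulus of continuity or has a H\"older modulus.

\begin{remark}
Inequality \eqref{eq:remez} gives tolerance to outliers, by trimming as in \cite{Rousseeuw}. Fix $\beta<1/2$ and minimize
\[
\int_I|\hat u-\bar u|\,d\tau+\int_{\hat E}|\hat y-\bar y|\,d\tau
\]
over all solutions and all $\hat E\subset I$ with $|\hat E|\ge(1-\beta)|I|$, using accumulation points as before. Let $J$ be the cost of the true solution on any admissible set $E$. Then $|E\cap\hat E|\ge(1-2\beta)|I|$, so the estimation error is at most
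\[
\frac{c\,(2J)^\theta}{(1-2\beta)|I|},
\]
whatever the values of $\bar y$ outside $E$. No estimator achieves this for $\beta=1/2$ if two distinct solutions share their inputs, because the data may follow each of them for half of the time.
\end{remark}

\section{Number of sensors}\label{sec:sensors}

It remains to ask how often the strongest case occurs, namely \eqref{eq:window} with $\nu=0$, where the error bound does not involve the disturbance at all. Let $\mathcal P$ be the space of polynomial maps $\pi=(\pi_f,\pi_h):\R^{n+m+q}\to\R^{n+p}$ of degree at most $(4n+2)(2n+1)$. We denote by $\Sigma_\pi$ the system \eqref{eq:sys} with data $(f+\pi_f,h+\pi_h)$.

\begin{theorem}\label{thm:sensors}
Let $f$ and $h$ be analytic on $\R^{n+m+q}$.
\begin{itemize}
\item[(a)] Let $p>2m+q$. For Lebesgue almost every $\pi\in\mathcal P$ and all non-empty compact subanalytic $\X,\U,\D$, all $0$-hidden arcs of $\Sigma_\pi$ lie on the diagonal. Hence $\Sigma_\pi$ satisfies \eqref{eq:window} with $\nu=0$, and \eqref{eq:power} with $\nu=0$, $\kappa=\kappa'$, and any $\lambda\in(0,1)$. If $f,h$ are affine in $(u,d)$, the same holds for almost every $\pi$ in the subspace of polynomials in $x$ alone.
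\item[(b)] Let $p\le2m+q$, and let $\X,\U,\D$ have non-empty interior. For all $\pi$ in a non-empty open subset of $\mathcal P$, the system $\Sigma_\pi$ has a pair of constant solutions with $x_\Delta\neq0$ and $y_\Delta=0$. In particular, it is not i-iIOSS with $\alpha_u=0$, and no observer converges for all disturbances.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:sensors}. The reason why fast switching does not raise the threshold is a count. Each additional input value in Definition~\ref{def:arc} brings $2m+q+1$ free functions, including its weight, and imposes $p$ further equations.

\appendix

\subsection{Proof of Claim~\ref{cl:chord}}\label{app:chord}

Let $M$ bound $|F|$ and $|\ell|$, and let $L$ be a Lipschitz constant of $(F,\ell,g)$. Then $\Gamma$ is $L$-Lipschitz in the Hausdorff distance. The subanalytic function
\[
\Lambda(z,v,w):=\dist\big((v,w,0),\Gamma(z)\big)
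\]
is $L$-Lipschitz in $z$ and $1$-Lipschitz in $(v,w)$. We first prove an inequality for chords of $S_j$.

\begin{lemma}\label{lem:chord}
There are $C>0$ and $\vartheta\in(0,1]$ such that, for $0\le j\le r$,
\[
w_+\min\{1,\dist(\zeta,S_{j+1})\}\le C\big(s+\Lambda(\zeta,v,w)\big)^\vartheta
\]
whenever $\zeta,\zeta+sv\in S_j$, $0<s\le1$, $|v|\le M+2$, and $|w|\le M$.
\end{lemma}

\begin{IEEEproof}
The closure $K_j$ of the set of all such $(\zeta,v,w,s)$ is compact and subanalytic. Both the left-hand side and $s+\Lambda$ are continuous and subanalytic on $K_j$.

Consider a point of $K_j$ with $s+\Lambda=0$ and $\zeta\notin S_{j+1}$. Then $\zeta\in\reg S_j\setminus B_j$. Since $s=0$, the vector $v$ is a limit of vectors $(\zeta_i'-\zeta_i)/s_i$ with $\zeta_i,\zeta_i'\in S_j$ tending to $\zeta$. As $S_j$ is a $C^1$ manifold near $\zeta$, this gives $v\in T_\zeta S_j$. Since $(v,w,0)\in\Gamma(\zeta)$ and $\zeta\notin B_j$, we conclude that $w\le0$.

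Hence the left-hand side vanishes wherever $s+\Lambda$ does, and (F4) applies. The smallest of the $r+1$ exponents serves for all $j$, because $s+\Lambda$ is bounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim~\ref{cl:chord}]
Let $s:=t'-t$. If $s\le\epsilon^{3/4}$, then $\int_t^{t'}w\,d\tau\le M\epsilon^{3/4}$. So assume that $\epsilon^{3/4}<s\le\epsilon^{1/2}$, and let $(\bar v,\bar w,\bar e)$ be the mean of $(\dot z,w,e)$ over $[t,t']$.

For $\tau\in[t,t']$, the set $\Gamma(z(\tau))$ lies in the closed $LMs$-neighborhood of $\Gamma(z(t))$. This neighborhood is convex, so it contains $(\bar v,\bar w,\bar e)$. Since $0\le\bar e\le\epsilon/s$,
\[
\Lambda(z(t),\bar v,\bar w)\le LMs+\epsilon/s .
\]
Choose $\zeta,\zeta'\in S_j$ within distance $\epsilon$ of $z(t)$ and $z(t')$, respectively, and set $v:=(\zeta'-\zeta)/s$. Then $|v-\bar v|\le2\epsilon/s\le2\epsilon^{1/4}$. Thus $|v|\le M+2$ and
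\[
s+\Lambda(\zeta,v,\bar w)\le(1+LM)s+L\epsilon+3\epsilon/s\le C\epsilon^{1/4}.
\]
Moreover, $\epsilon\le(\epsilon')^8\le\epsilon'/2$, so $\dist(\zeta,S_{j+1})\ge\epsilon'/2$. Lemma~\ref{lem:chord} now gives
\[
\bar w_+\,\epsilon'/2\le C\epsilon^{\vartheta/4}=C(\epsilon')^2 .
\]
Therefore $\int_t^{t'}w\,d\tau=s\bar w\le C\epsilon's$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:sensors}}\label{app:sensors}

We use two elementary facts. The first is Hermite interpolation: arbitrary jets of order $K$ at $b$ distinct points are attained by a polynomial of degree less than $b(K+1)$. The second is a dimension count.

\begin{lemma}\label{lem:null}
Let $R:\R^{\mathsf u}\times\mathcal P\to\R^{\mathsf e}$ be smooth, with $\mathsf u<\mathsf e$. The set of $\pi$ for which there is a $\jmath$ with $R(\jmath,\pi)=0$ and $\partial_\pi R(\jmath,\pi)$ surjective has measure zero. The same holds for any subspace in place of $\mathcal P$.
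\end{lemma}

\begin{IEEEproof}
These pairs $(\jmath,\pi)$ form a submanifold of dimension $\dim\mathcal P+\mathsf u-\mathsf e<\dim\mathcal P$. Its projection to $\mathcal P$ is therefore a null set.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sensors}]
\textit{Part I (Reduction):}
Let $p>2m+q$, and put $b:=2m+q+1\le p$. We drop the constraints $\X,\U,\D$, so that the exceptional set will not depend on them. In Parts I and II, $f,h$ denote the data of $\Sigma_\pi$.

Suppose that $\Sigma_\pi$ has a $0$-hidden arc that leaves the diagonal. After restricting to a subinterval, $x_1\ne x_2$ throughout, and each $x_l$ is either constant or has a nowhere vanishing derivative. Let
\[
P_i=(x_1,u_{1i},d_i),\qquad Q_i=(x_2,u_{2i},d_i),
\]
so that $h(P_i)=h(Q_i)$. If exactly one state is constant, we may assume that it is $x_2$. In this case, we disregard the differential equation for $x_2$ and put $V_i=f(P_i)$. Otherwise, we put $V_i=(f(P_i),f(Q_i))$.

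We may assume that the $V_i$ are affinely independent, and hence that $k\le2n+1$. Indeed, suppose that they are dependent at all times. On a subinterval, there is an analytic $\gamma\ne0$ with $\sum_i\gamma_iV_i=0$ and $\sum_i\gamma_i=0$. On a smaller subinterval, the $\gamma_i$ have constant signs, and $\rho:=\min\{\sigma_i/\gamma_i:\gamma_i>0\}$ is attained by a fixed index. Replacing $\sigma$ by $\sigma-\rho\gamma$ preserves the arc and removes at least one index. After shrinking again, the remaining weights are positive. This can be repeated only finitely often.

Shift time so that the interval contains $0$. Consider the bipartite multigraph whose vertices are the points $P_i(0)$ and $Q_i(0)$, with one edge from $P_i(0)$ to $Q_i(0)$ for each $i$. It has no cycle, since the alternating sum of the $V_i(0)$ around a cycle would be an affine dependence. Consequently, arbitrary values on the edges can be written as differences of values at their end vertices. There are at most $4n+2$ vertices, so $\pi$ can have arbitrary jets of order $K:=2n$ at all of them.

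\textit{Part II (Counting):}
We distinguish three cases.

1) \emph{Neither state is constant.}
Let $\jmath$ consist of $x_1(0),x_2(0)$ and the $K$-jets at $0$ of all $(u_{1i},u_{2i},d_i)$ and of $\sigma_1,\dots,\sigma_{k-1}$. Its dimension is
\[
\mathsf u=2n+(K+1)(kb-1)=kb(K+1)-1 .
\]
Through the differential equations, $\jmath$ and $\pi_f$ determine the $K$-jets of $x_1,x_2$ smoothly. Let $R(\jmath,\pi)$ collect the $K$-jets of $h(P_i)-h(Q_i)$, $i\le k$. It has $\mathsf e=kp(K+1)>\mathsf u$ components and vanishes at the arc.

The map $R$ is affine in $\pi_h$. At each vertex, give the variation of $\pi_h$ the $K$-jet of a function of $x$ alone. Since $\dot x_l(0)\neq0$, the composition of this function with $x_l(t)$ can have any $K$-jet in $t$, and that jet is the same for all edges at the vertex. By the property of the graph noted above, $\partial_{\pi_h}R$ is surjective.

2) \emph{Only $x_2$ is constant.}
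Use the same $\jmath$ and $R$, now with $x_2$ held constant. The points $P_i(0)$ are distinct, because the $f(P_i(0))$ are. Take variations of $\pi_h$ with zero $K$-jets at the $Q_i(0)$, and choose them at the $P_i(0)$ as in case 1. Again, $\partial_{\pi_h}R$ is surjective.

3) \emph{Both states are constant.}
Let $\jmath$ consist of $x_1,x_2$ and the values at $0$ of the inputs and of $\sigma_1,\dots,\sigma_{k-1}$. Thus $\mathsf u=2n+kb-1$. Let $R$ collect, at $t=0$,
\[
\textstyle\sum_i\sigma_if(P_i),\quad\sum_i\sigma_if(Q_i),\quad h(P_i)-h(Q_i)\ \ (i\le k).
\]
Then $\mathsf e=2n+kp>\mathsf u$, and $R$ vanishes at the arc. A variation of $\pi_f$ with one value at all $P_i(0)$ and another at all $Q_i(0)$ changes the first $2n$ components arbitrarily. By the property of the graph, $\pi_h$ changes the others arbitrarily. Hence $\partial_\pi R$ is surjective.

There are finitely many cases and values of $k$. By Lemma~\ref{lem:null}, $\pi$ therefore belongs to a fixed null set. For all other $\pi$, Theorem~\ref{thm:window} and Corollary~\ref{cor:obs} with $U=|x_\Delta|$ give the estimates in (a).

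If $f,h$ are affine in $(u,d)$ and $\pi$ depends only on $x$, then averaging the inputs with the weights $\sigma_i$ turns every hidden arc into one with $k=1$. The variations above are then needed only at $x_1(0)\neq x_2(0)$ and can be taken as polynomials in $x$. This completes the proof of (a).

\textit{Part III (Sharpness):}
Let $p\le2m+q$. Choose interior points $\chi_1\neq\chi_2$ of $\X$, $u^0$ of $\U$, and $d^0$ of $\D$. Put $P=(\chi_1,u^0,d^0)$ and $Q=(\chi_2,u^0,d^0)$. By interpolation of first-order jets, there is a $\pi^0\in\mathcal P$ such that the data of $\Sigma_{\pi^0}$ satisfy
\[
f=0,\ \ \partial_xf=-\mathrm{Id},\ \ \partial_{(u,d)}f=0,\ \ h=0,\ \ \partial_xh=0
\]
at $P$ and $Q$, and such that the $p\times(2m+q)$ matrix
\[
\big[\,\partial_uh(P),\ -\partial_uh(Q),\ \partial_dh(P)-\partial_dh(Q)\,\big]
\]
has rank $p$. Then $(\chi_1,\chi_2,u^0,u^0,d^0)$ is a regular solution of
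\begin{gather*}
f(x_1,u_1,d)=0,\qquad f(x_2,u_2,d)=0,\\
h(x_1,u_1,d)=h(x_2,u_2,d).
\end{gather*}
By the implicit function theorem, these equations have a nearby solution for every $\pi$ close to $\pi^0$. It gives two distinct constant solutions of $\Sigma_\pi$ that satisfy the constraints and share the known input and the output. This proves (b).
\end{IEEEproof}

\end{document}
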